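# Hebb Learning at a Constant Rate: the Information Threshold in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The averaged equation of a sigmoid Hebb rule has nonzero stationary weights exactly when the largest input variance $\lambda_1$ exceeds a threshold. This paper finds the threshold of the rule itself at a constant learning rate, for independent zero-mean samples from a density and a sigmoid that vanishes at its base. A rescaled Lyapunov exponent takes the place of $\lambda_1$. Above the threshold the weights survive. Below it they vanish almost surely, provided the input's support meets every hyperplane through the origin. For inputs with finite sixth moments we locate this threshold from second and fourth moments, with a relative error of the order of the square root of the forgetting per step, when that is small. The error constant depends on one moment ratio, and not on the dimension or the spectrum. The order of the error is optimal. The classical threshold returns as the rate tends to zero for a fixed input, but in high dimension it can be wrong by an arbitrarily large factor.

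## 1 Introduction

A Hebb synapse grows with the product of its input and the neuron's output, and needs a forgetting term to stay bounded. With a sigmoid $S$ and linear forgetting, each input $\mathbf x(t)$ changes the weights by

$$\mathbf w(t+1)=\mathbf w(t)+\gamma\left[\mathbf x(t)\,S\big(\mathbf x(t)^T\mathbf w(t)-h\big)-c\,\mathbf w(t)\right].\tag{1}$$

Let $a=S'(-h)$ be the largest slope of $S$, and $\lambda_1\ge\dots\ge\lambda_n$ the eigenvalues of the input covariance. Peper and Noda [13, Corollary 1] showed that the averaged form of (1) suppresses the weights if $\lambda_1\le c/a$, and has an unstable origin and nonzero stationary points otherwise.

Averaging is justified when the rate decreases to zero [10]; see [14] for the avoidance of unstable points without noise excitation. At a constant rate the fluctuations persist. In high dimension they add a term to the effective dynamics, as is known from scaling limits on finite time intervals [1, 4, 16]. For linear least-squares learning, mean-square stability is decided by an equation involving the whole spectrum [5, 15]. The matrix products behind the linear Hebb rule [12] have been studied through moment estimates [7, 8]. These results do not decide whether the weights in (1) survive forever, since a moment can grow while almost every trajectory decays.

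This paper treats (1) at a constant rate, for independent samples and $S(-h)=0$. We first show that $\lambda_1$ must be replaced by a rescaled Lyapunov exponent $\Lambda$. This step adapts a standard method from stochastic persistence [2]. The main contribution is a two-sided estimate of $\Lambda$, free of the dimension, by an eigenvalue $\lambda^*$ that is computed from moments. For $\gamma c\le1/C$, under the support and sixth-moment conditions of section 2, it gives

$$\text{suppression if }\ \lambda^*\le \frac ca,\qquad\quad \text{survival if }\ \lambda^*\ge\big(1+C\sqrt{\gamma c}\big)\frac ca .$$

The constant $C$ depends only on a moment ratio, and is universal for log-concave inputs. No eigenvalue gap, symmetry, or independence between coordinates is assumed.

Section 2 sets out the assumptions. Section 3 establishes the threshold and section 4 locates it. Section 5 computes $\lambda^*$ for several classes of inputs and shows that the order $\sqrt{\gamma c}$ cannot be improved. A discussion closes the paper.

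## 2 The Neuron, its Input, and its Learning Rate

The inputs $\mathbf x(t)$ are independent copies of a vector $\mathbf x\in\mathbb R^n$ that has a density, mean $\mathbf 0$, and finite covariance $\Sigma$. The eigenvectors of $\Sigma$ are $\mathbf u_1,\dots,\mathbf u_n$, and coordinates refer to this basis. The sigmoid satisfies:

C1. $S$ is continuously differentiable and nondecreasing.

C2. $S(z)/z\to0$ as $|z|\to\infty$.

C3. $S'$ attains its maximum $a>0$ at $-h$.

C4. $S(-h)=0$.

Only C4 is not assumed in [13]. Subtracting $S(-h)$ from the output leaves the averaged equation unchanged. Without C4 the increments in (1) do not vanish at $\mathbf w=\mathbf 0$, so suppression at a constant rate is impossible.

Let $\gamma,c>0$ and $\gamma c<1$, and put

$$\rho=1-\gamma c,\qquad \beta=\gamma a/\rho,\qquad A=I+\beta\mathbf x\mathbf x^T .$$

Write $S(z-h)=az\,\vartheta(z)$, where $\vartheta$ is continuous, $0\le\vartheta\le1$ and $\vartheta(0)=1$. With $z=\mathbf x^T\mathbf w$, one step of (1) sends $\mathbf w$ to $\mathbf w'=\rho(I+\beta\vartheta(z)\mathbf x\mathbf x^T)\mathbf w$. Hence

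$$\rho|\mathbf w|\le|\mathbf w'|\le\rho(1+\beta|\mathbf x|^2)|\mathbf w|.\tag{2}$$

Let $M_t=A(t-1)\cdots A(0)$, and define

$$L=\lim_{t\to\infty}\frac1t\,\mathrm E\log\|M_t\|=\inf_{t\ge1}\frac1t\,\mathrm E\log\|M_t\|,\qquad \Lambda=\frac{e^L-1}{\beta}.$$

Then $\rho e^L=1+\gamma(a\Lambda-c)$.

The weights are *suppressed* if, from every initial vector, $\mathbf w(t)\to\mathbf 0$ exponentially fast almost surely. They *survive* if there are $\alpha>0$ and $B<\infty$ such that

$$\limsup_{t\to\infty}\mathrm E\left[|\mathbf w(t)|+|\mathbf w(t)|^{-\alpha}\right]\le B\qquad\text{for every }\mathbf w(0)\ne\mathbf 0 .$$

By Fatou's lemma, surviving weights tend to zero or to infinity with probability zero.

We write $|\mathbf v|_P^2=\mathbf v^TP\mathbf v$ and $\|X\|_r=(\mathrm E|X|^r)^{1/r}$. Two conditions on the input are used where stated:

I1. The support of $\mathbf x$ meets every hyperplane through the origin.

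I2. For some $K\ge1$ and all $\mathbf u,\mathbf v$,

$$K^{-1}|\mathbf u|_\Sigma|\mathbf v|_\Sigma\le\|(\mathbf u^T\mathbf x)(\mathbf v^T\mathbf x)\|_2\le\|(\mathbf u^T\mathbf x)(\mathbf v^T\mathbf x)\|_3\le K|\mathbf u|_\Sigma|\mathbf v|_\Sigma .$$

Condition I1 holds if the support contains the origin or is connected. By compactness, every density with finite sixth moments satisfies I2 for some $K$. Log-concave inputs satisfy both conditions, with a universal $K$. Indeed, their one-dimensional marginals of unit variance have bounded sixth moments and densities at most $1$ [11]. Any two such marginals therefore both exceed $1/8$ in modulus with probability at least $1/2$.

## 3 Suppression and Survival of the Weights

We need to know that all directions grow at the rate $L$. This is a special case of [6], and has a short direct proof.

**Lemma 1.** $T^{-1}\mathrm E\log|M_T\mathbf v|\to L$ uniformly over unit vectors $\mathbf v$.

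*Proof:* The upper bound is immediate. For unit vectors $\mathbf e,\mathbf v$, the quantity $\mathbf e^TA\mathbf v$ is a nonconstant polynomial in $\mathbf x$, so it is almost surely nonzero. By compactness, for every $\eta\in(0,1)$ there is $\delta>0$ with $\Pr(|\mathbf e^TA\mathbf v|\le\delta)\le\eta$ for all such $\mathbf e,\mathbf v$.

Write $M_T=M'A(0)$, and let $\mathbf e$ be a top right singular vector of $M'$. Then $|M_T\mathbf v|\ge\max\{1,\|M'\|\,|\mathbf e^TA(0)\mathbf v|\}$. Conditioning on $M'$ gives $\mathrm E\log|M_T\mathbf v|\ge(1-\eta)((T-1)L+\log\delta)$. □

**Theorem 1.**

1. If $\Lambda>c/a$, the weights survive.
2. If $\Lambda<c/a$ and I1 holds, the weights are suppressed.

*Proof:* By C2, $|S(z-h)|\le C_\eta+\eta|z|$ for every $\eta>0$. Thus

$$\mathrm E|\mathbf w'|\le(\rho+\gamma\eta\,\mathrm E|\mathbf x|^2)|\mathbf w|+\gamma C_\eta\mathrm E|\mathbf x|.$$

Taking $\eta$ small bounds $\limsup\mathrm E|\mathbf w(t)|$ independently of $\mathbf w(0)$.

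For a block length $T$, let $R(\mathbf w)=|\mathbf w(T)|/|\mathbf w|$, where $\mathbf w(0)=\mathbf w$. By (2), $R$ lies between $\rho^T$ and a fixed integrable variable. If $\mathbf w\to\mathbf 0$ and $\mathbf w/|\mathbf w|\to\mathbf v$, then $R(\mathbf w)\to\rho^T|M_T\mathbf v|$.

*Part 1.* Here $\rho e^L>1$. By lemma 1 we can choose $T$ so that $Z_{\mathbf v}=\log(\rho^T|M_T\mathbf v|)$ has mean at least $1$ for all unit $\mathbf v$. These variables are uniformly bounded below and have uniformly bounded second moments. So $\sup_{\mathbf v}\mathrm Ee^{-\alpha Z_{\mathbf v}}<1$ for small $\alpha>0$.

Bounded convergence and compactness now give $r>0$ and $\kappa\in(0,1)$ with $\mathrm ER(\mathbf w)^{-\alpha}\le\kappa$ for $0<|\mathbf w|\le r$. Consequently

$$\mathrm E|\mathbf w(t+T)|^{-\alpha}\le\kappa\,\mathrm E|\mathbf w(t)|^{-\alpha}+(\rho^Tr)^{-\alpha},$$

which proves survival.

*Part 2.* Choose $T$ with $\mathrm E\log(\rho^T\|M_T\|)<0$, and then $\alpha\in(0,1]$ with $\mathrm E(\rho^T\|M_T\|)^\alpha<1$. Dominated convergence gives $r>0$ and $\kappa\in(0,1)$ with $\mathrm ER(\mathbf w)^\alpha\le\kappa$ for $0<|\mathbf w|\le r$. The sequence $\kappa^{-k}|\mathbf w(kT)|^\alpha$, stopped when $|\mathbf w(kT)|>r$, is therefore a nonnegative supermartingale.

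If $|\mathbf w(0)|<r'=2^{-1/\alpha}r$, then with probability at least $1/2$ it is never stopped, and $\mathbf w(kT)$ decays exponentially. By (2) and the Borel–Cantelli lemma, the intermediate steps contribute only a factor $e^{o(t)}$.

Let $\chi(\mathbf w)$ be the probability of exponential decay from $\mathbf w$. By I1, some point of the support is orthogonal to $\mathbf w$. Presenting it $k$ times produces $\rho^k\mathbf w$, which is shorter than $r'$ for large $k$. By continuity, $\chi$ has a positive lower bound near $\mathbf w$, and hence on each compact set. Fatou's lemma gives $\liminf|\mathbf w(t)|<\infty$ almost surely, so $\limsup\chi(\mathbf w(t))>0$. By Lévy's zero–one law, $\chi(\mathbf w(t))$ tends to the indicator of exponential decay. That indicator is thus almost surely $1$. □

## 4 Location of the Threshold

Assume I2 from now on. On symmetric matrices define

$$\mathcal N(P)=\mathrm E[(\mathbf x^TP\mathbf x)\,\mathbf x\mathbf x^T],\qquad \mathcal G(P)=\tfrac12\big(\Sigma P+P\Sigma+\beta\mathcal N(P)\big).$$

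Let $\lambda^*$ be the largest real eigenvalue of $\mathcal G$. The map $P\mapsto\mathrm E[APA]=P+2\beta\mathcal G(P)$ preserves positive semidefiniteness. By Perron–Frobenius theory for cones [3, Chapter 1], its spectral radius is $1+2\beta\lambda^*$, and the following hold:

P1. $\mathcal G(P)=\lambda^*P$ for some nonzero $P\succeq0$. If $\mu>\lambda^*$, then $(\mu-\mathcal G)^{-1}\Sigma\succ0$.

P2. If $P\succ0$ and $\mathcal G(P)\preceq\mu P$, then $\lambda^*\le\mu$. If $P\succeq0$ is nonzero and $\mathcal G(P)\succeq\mu P$, then $\lambda^*\ge\mu$.

Decomposing $P\succeq0$ into rank-one terms and applying I2 gives

$$K^{-2}\operatorname{tr}(P\Sigma)\,\Sigma\preceq\mathcal N(P)\preceq K^2\operatorname{tr}(P\Sigma)\,\Sigma,\qquad \|z^2\,\mathbf x^TP\mathbf x\|_{3/2}\le K^2|\mathbf w|_\Sigma^2\operatorname{tr}(P\Sigma).\tag{3}$$

Using P2 with $\mathbf u_1\mathbf u_1^T$ and with $\Sigma$, we obtain

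$$\lambda_1\le\lambda^*\le\lambda_1+\tfrac12K^2\beta\operatorname{tr}\Sigma^2.\tag{4}$$

The eigenvalue $\lambda^*$ measures growth in mean square. Three lemmas will let us show that typical trajectories grow almost as fast. Replacing $\mathbf x$ by $\sqrt\beta\,\mathbf x$ and $\beta$ by $1$ preserves $A$ and $K$, and multiplies $\lambda^*$ and the $\lambda_i$ by $\beta$. We therefore take $\beta=1$ in the lemmas.

The matrix $A$ never shortens a vector in the Euclidean norm, but it may do so in another norm. The first lemma shows that a severe shortening is unlikely.

**Lemma 2.** Let $0\prec P\preceq I$. Suppose every $\mathbf v$ can be written as $\mathbf v_1+\mathbf v_2$ with $|\mathbf v_1|\le|\mathbf v|_P$ and $|\mathbf v_2|_\Sigma^2\le\theta|\mathbf v|_P^2$. Then, for $\mathbf w\neq\mathbf 0$, the ratio $R=|A\mathbf w|_P^2/|\mathbf w|_P^2$ satisfies

$$\Pr(R\le\tau)\le\theta\tau\qquad(0<\tau\le1/16).\tag{5}$$

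*Proof:* Let $|\mathbf w|_P=1$, and suppose $F=\{R\le\tau\}$ has probability $p>0$. Put $\mathbf b=\mathrm E[z\mathbf x\mid F]$ and $\mathbf v=\mathrm E[A\mathbf w\mid F]=\mathbf w+\mathbf b$. Convexity gives $|\mathbf v|_P\le\sqrt\tau\le1/4$, so $|\mathbf b|\ge|\mathbf b|_P\ge3/4$. Moreover,

$$\mathrm E[z^2\mid F]+|\mathbf b|^2=\mathbf b^T\mathbf v=\mathbf b^T\mathbf v_1+\mathrm E[z\,\mathbf x^T\mathbf v_2\mid F]\le\frac{|\mathbf b|}4+\mathrm E[z^2\mid F]+\frac{\theta\tau}{4p},$$

where we used $zy\le z^2+y^2/4$. Hence $3/8\le\theta\tau/(4p)$. □

**Lemma 3.** Let $R>0$ satisfy (5), and suppose $R\ge1+X+Y$, where $X\in L^3$, $Y\in L^{3/2}$ and $Y\ge0$. Then

$$\mathrm E\log R\ge\mathrm E[X+Y]-16(1+\theta^{1/3})\|X\|_3^2-3\,\mathrm EY^{3/2}.$$

*Proof:* Put $D=X+Y$. Where $D\ge-1/2$,

$$D-\log R\le D-\log(1+D)\le\min(D^2,|D|)\le4X^2+3Y^{3/2}.$$

The remaining event $F$ has probability $p\le8\|X\|_3^3$. On it, $D-\log R\le\log^+(1/R)$, and

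$$\mathrm E[\log^+(1/R);F]\le p\log16+\int_0^{1/16}\min(p,\theta\tau)\,\frac{d\tau}\tau\le3(1+\theta^{1/3})p^{2/3}.$$

The last step uses $\min(p,\theta\tau)\le p^{2/3}(\theta\tau)^{1/3}$. Adding the two contributions proves the lemma. □

**Lemma 4.** Let $\mu\ge\lambda^*$ and $\mu>\lambda_1$. There are $P\succ0$ and $s\ge0$, with $s=0$ if $\mu=\lambda^*$, such that

$$\mathcal G(P)=\mu P-s\Sigma,\qquad s+\operatorname{tr}(P\Sigma)=1,\qquad \frac{\Sigma}{2K^2\mu}\preceq P\preceq\frac{K^2\,\Sigma}{\mu-\lambda_1}.\tag{6}$$

*Proof:* By P1 and scaling, the two equalities have a solution with $P\succeq0$. Put $H=\mu I-\Sigma$ and $N=s\Sigma+\frac12\mathcal N(P)$. Then $HP+PH=2N$, so $P=2\int_0^\infty e^{-tH}Ne^{-tH}dt$. By (3), $N$ lies between $\Sigma/(2K^2)$ and $K^2\Sigma$. Hence $P$ lies between the same multiples of $\Sigma H^{-1}$. □

**Theorem 2.** Under I2 there is a constant $C$, depending only on $K$, such that

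$$\lambda^*\big(1-C\sqrt{\beta\lambda^*}\big)\le\Lambda<\lambda^*.\tag{7}$$

Furthermore, for each $\ell_0>0$ there is $L_0>0$, depending only on $K$ and $\ell_0$, such that $L\ge L_0$ whenever $\beta\lambda^*\ge\ell_0$.

*Proof:* Since $\mathrm E[M_t^TM_t]=(1+2\beta\mathcal G)^t(I)$, Jensen's inequality gives $e^{2L}\le1+2\beta\lambda^*$. This implies $\Lambda<\lambda^*$.

For the lower bounds, rescale to $\beta=1$ and write $\ell$ for the rescaled $\lambda^*$. Since $\Lambda\ge L\ge0$, (7) follows once we prove $L\ge\ell-C\ell^{3/2}$ for $\ell\le1/4$. Constants called $C$ depend only on $K$ and may change from line to line.

*Step 1: a first quadratic form.* Put $\varepsilon=\ell^{3/2}$ and $\mu=\max(\ell,\lambda_1+\varepsilon)\le2\ell$. Take $P$ and $s$ from lemma 4. For $\mathbf w\ne\mathbf 0$ let

$$V(\mathbf w)=|\mathbf w|_P^2,\qquad q=|\mathbf w|_\Sigma^2/V(\mathbf w).$$

By (6), $q\le C\ell$ and $\|P\|\le C\ell^{-1/2}$. Since $\log u\le u-1$,

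$$\mathrm E\log\frac{V(A\mathbf w)}{V(\mathbf w)}\le2\mu-2sq.\tag{8}$$

The term $sq$ need not be small. We cancel it with a second form, whose logarithm loses a smaller multiple of it.

*Step 2: a second quadratic form.* For $\delta\in(0,1]$, to be fixed below, put

$$b=\delta s/\lambda_1,\qquad Q=P+b\,\mathbf u_1\mathbf u_1^T,\qquad W(\mathbf w)=|\mathbf w|_Q^2,\qquad \omega=bw_1^2/W.$$

If $s=0$, then $b=\omega=0$. If $s>0$, then $\lambda_1=\mu-\varepsilon\ge\ell/2$. In both cases $\omega\lambda_1\ge\omega\mu-\varepsilon$ and $\|Q\|\le C/\ell$. As $\Sigma\preceq C\ell Q$, lemma 2 applies to $Q/\|Q\|$ with $\mathbf v_1=\mathbf 0$ and with $\theta\le C$, independently of $\delta$.

We have $W(A\mathbf w)/W(\mathbf w)=1+X+Y$, where

$$X=2z\,\mathbf x^TQ\mathbf w/W,\qquad Y=z^2\,\mathbf x^TQ\mathbf x/W.$$

Note that $V/W=1-\omega$, and that $\mathrm E[x_1^2z^2]\ge K^{-2}\lambda_1|\mathbf w|_\Sigma^2$ by I2. Therefore

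$$\begin{aligned}\mathrm E[X+Y]&=\big(2\mu V-2s|\mathbf w|_\Sigma^2+2b\lambda_1w_1^2+b\,\mathrm E[x_1^2z^2]\big)/W\\&\ge2\mu-2\varepsilon-(2-\delta K^{-2})(1-\omega)\,sq.\end{aligned}$$

Next, $|Q\mathbf w|_\Sigma^2\le2\lambda_1\|P\|V+2b^2\lambda_1w_1^2$ and $\operatorname{tr}(Q\Sigma)\le1$. So I2 and (3) yield

$$\|X\|_3^2\le8K^2q\,(\lambda_1\|P\|+\delta s\omega)\le C\varepsilon+8K^2\delta\omega\,sq,\qquad \mathrm EY^{3/2}\le(K^2q)^{3/2}\le C\varepsilon.$$

By lemma 3, for some $C_0\ge1$ depending only on $K$,

$$\mathrm E\log\frac{W(A\mathbf w)}{W(\mathbf w)}\ge2\mu-\big[(2-\delta K^{-2})(1-\omega)+C_0\delta\omega\big]sq-C\varepsilon.$$

Fix $\delta=1/C_0$ and $k=2K^2/\delta$. The bracket is then at most $2-2/k$, so

$$\mathrm E\log\frac{W(A\mathbf w)}{W(\mathbf w)}\ge2\mu-(2-2/k)\,sq-C\varepsilon.\tag{9}$$

*Step 3: cancellation.* Let $f=k\log W-(k-1)\log V$. When (8) and (9) are combined, the terms in $sq$ cancel:

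$$\mathrm Ef(A\mathbf w)-f(\mathbf w)\ge2\mu-Ck\varepsilon\qquad\text{for all }\mathbf w\ne\mathbf 0.$$

The function $f(\mathbf w)-2\log|\mathbf w|$ is bounded. Iterating $t$ times, dividing by $t$ and letting $t\to\infty$ removes this bounded term. We obtain $2L\ge2\ell-Ck\ell^{3/2}$, which proves (7).

*Step 4: large steps.* Let $\ell\ge\ell_0$. By (4) and $\lambda_1^2\le\operatorname{tr}\Sigma^2$, we have $\operatorname{tr}\Sigma^2\ge\eta$ for some $\eta\in(0,1]$ depending only on $K$ and $\ell_0$. For $\theta\in(0,1]$, let $P$ now be diagonal with entries $\min(\lambda_i/\theta,1)$. Then $\operatorname{tr}(P\Sigma)\ge\eta$. Lemma 2 applies with this $\theta$, on splitting the coordinates according to whether $\lambda_i\ge\theta$.

Let $|\mathbf w|_P=1$, $\sigma^2=|\mathbf w|_\Sigma^2$ and $\zeta=\mathbf x^T(I-P)\mathbf w$. Then $\mathrm E\zeta^2\le\theta\le\sigma^2$, and

$$R=1+2z(z-\zeta)+z^2\,\mathbf x^TP\mathbf x\ \ge\ 1+z^2-\zeta^2.$$

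- If $\sigma^2\ge2\theta$, take $X=-\zeta^2$ and $Y=2\theta z^2/\sigma^2$. Then $\mathrm E[X+Y]\ge\theta$.
- Otherwise take $X=2z\,\mathbf x^TP\mathbf w$ and $Y=\eta z^2\,\mathbf x^TP\mathbf x/\operatorname{tr}(P\Sigma)$. Then $\mathrm EX\ge0$, and $\mathrm EY\ge\eta\theta/K^2$ by (3).

In both cases $R\ge1+X+Y$, and $\|X\|_3$ and $\|Y\|_{3/2}$ are at most $C\theta$. Lemma 3 and iteration give $2L\ge\eta\theta/K^2-C\theta^{3/2}$. This is positive for a small $\theta$ depending only on $K$ and $\ell_0$. □

Together the two theorems give the threshold in computable form.

**Corollary 1.** Assume I2. There is a constant $C$, depending only on $K$, for which the following hold in every dimension.

1. If $\lambda^*\le c/a$ and I1 holds, the weights are suppressed.
2. If $\gamma c\le1/C$ and $\lambda^*\ge(1+C\sqrt{\gamma c})\,c/a$, the weights survive.

*Proof:* Part 1 follows from $\Lambda<\lambda^*$. For part 2, let $C_1$ be the constant in (7). Put $\ell=\beta\lambda^*$, $g=\beta c/a=\gamma c/\rho$ and $\ell_0=1/(4C_1^2)$. We must show that $\beta\Lambda>g$.

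For large $C$ the hypotheses imply $g<L_0$ and $\ell_1:=g(1+3C_1\sqrt g)\le\min(\ell,2g)$. If $\ell\ge\ell_0$, then $\beta\Lambda\ge L_0>g$. Otherwise, since $u-C_1u^{3/2}$ increases on $[0,\ell_0]$,

$$\beta\Lambda\ge\ell_1-C_1\ell_1^{3/2}\ge g+(3-2^{3/2})C_1g^{3/2}>g.\qquad\square$$

By (4) and (7), $\Lambda\to\lambda_1$ as $\gamma\to0$ for a fixed input, which recovers the threshold of [13]. Since $\lambda^*\ge\lambda_1$, the condition for nonzero weights in [13] remains sufficient in every dimension, with the margin in part 2. Its condition for suppression does not, as the next section shows.

## 5 Examples

**Independent components.** Suppose the coordinates $x_i$ are independent. For diagonal $P$, the matrix $\mathcal N(P)$ is diagonal with entries $\lambda_i\operatorname{tr}(P\Sigma)+P_{ii}\operatorname{Var}(x_i^2)$. Let $\mu$ be the largest root of

$$\frac\beta2\sum_{i=1}^n\frac{\lambda_i^2}{\mu-\lambda_i-\frac\beta2\operatorname{Var}(x_i^2)}=1.\tag{10}$$

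Dividing each $\lambda_i$ by the $i$-th denominator gives a diagonal $P\succ0$ with $\mathcal G(P)=\mu P$. Hence $\lambda^*=\mu$ by P2.

For Gaussian input with $\Sigma=\lambda I$, this gives $\lambda^*=\lambda+\frac12\beta(n+2)\lambda^2$. At any fixed rate with $\gamma c\le1/C$, the weights therefore survive in sufficiently high dimension, however small $\lambda>0$ is.

**Log-concave inputs.** Here the spectrum alone determines $\lambda^*$ to leading order, even when the coordinates are dependent. Let $\Psi>\lambda_1$ be the solution of $G(\Psi)=1$, where

$$G(\mu)=\frac\beta2\sum_{i=1}^n\frac{\lambda_i^2}{\mu-\lambda_i}.$$

**Proposition 1.** There is a universal $C$ such that every log-concave input with $\beta\Psi\le1/C$ satisfies $|\lambda^*-\Psi|\le C\Psi(\beta\Psi)^{1/3}$.

*Proof:* Klartag and Lehec [9] proved that a centered log-concave vector $\boldsymbol\xi\in\mathbb R^k$ with identity covariance has $\operatorname{Var}(|\boldsymbol\xi|^2)\le Ck$, with $C$ universal. This applies to every orthogonal projection of $\Sigma^{-1/2}\mathbf x$.

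For $\mu>\lambda_1$ let $P=\Sigma(\mu I-\Sigma)^{-1}$ and $N=P\Sigma$. Write $N=\int_0^{\|N\|}\Pi_t\,dt$, where $\Pi_t$ projects onto the eigenspaces of $N$ with eigenvalue above $t$. The inequalities of Minkowski and Cauchy–Schwarz give $\operatorname{Var}(\mathbf x^TP\mathbf x)\le C\|N\|\operatorname{tr}N$. Bounding $\operatorname{Cov}(z^2,\mathbf x^TP\mathbf x)$ by Cauchy–Schwarz, we find that $\frac\beta2\mathcal N(P)$ lies between the two matrices

$$\Big(G(\mu)\pm C_2\sqrt{G(\mu)\,\beta\|N\|}\Big)\Sigma,$$

with $C_2$ universal. Also $\mathcal G(P)=\mu P-\Sigma+\frac\beta2\mathcal N(P)$.

Put $\eta=(4C_2^2\beta\Psi)^{1/3}$, which we may assume is at most $1/2$. If $\mu\ge\lambda_1+\eta\Psi$, then $\|N\|\le\Psi/\eta$, and so $C_2\sqrt{\beta\|N\|}\le\eta/2$.

At $\mu=(1+\eta)\Psi$ we have $G(\mu)\le1/(1+\eta)$. Thus $\mathcal G(P)\preceq\mu P$ and $\lambda^*\le(1+\eta)\Psi$.

If $\lambda_1\le(1-2\eta)\Psi$, take $\mu=(1-\eta)\Psi$. Then $G(\mu)\ge1/(1-\eta)$, so $\mathcal G(P)\succeq\mu P$ and $\lambda^*\ge(1-\eta)\Psi$. Otherwise $\lambda^*\ge\lambda_1>(1-2\eta)\Psi$. □

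**Symmetric inputs.** The proof of suppression in theorem 1 may wait a long time for a favorable run of inputs. For symmetric or independent coordinates no such wait is needed, and we can also say where surviving weights lie.

**Proposition 2.** Assume I2. Suppose the coordinates $x_i$ are independent, or their joint law is invariant under changing the sign of any one of them. If $\lambda^*<\mu<c/a$, then

$$\mathrm E|\mathbf w(t)|_\Sigma^2\le\frac{2K^4\mu}{\mu-\lambda_1}\big(1-2\rho\gamma(c-a\mu)\big)^t\,|\mathbf w(0)|_\Sigma^2.$$

Whatever the value of $\lambda^*$, each coordinate with $\lambda_i<c/a$ satisfies

$$\limsup_{t\to\infty}\lambda_i\,\mathrm Ew_i(t)^2\le\frac{K^2\beta\lambda_i^2}{2(c/a-\lambda_i)}\,\limsup_{t\to\infty}\mathrm E|\mathbf w(t)|_\Sigma^2.\tag{11}$$

*Proof:* Given the other coordinates, $x_i$ has mean zero. Therefore

$$w_i\,\mathrm E[x_iS(z-h)]=w_i\,\mathrm E\big[x_i\big(S(z-h)-S(z-w_ix_i-h)\big)\big]\le a\lambda_iw_i^2,$$

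and hence

$$\mathrm E(w_i')^2\le(\rho^2+2\rho\gamma a\lambda_i)w_i^2+\gamma^2a^2\mathrm E[x_i^2z^2]=\rho^2\,\mathrm E(A\mathbf w)_i^2.\tag{12}$$

The map $\mathcal G$ preserves diagonal matrices, so $P=(\mu-\mathcal G)^{-1}\Sigma$ is diagonal. By (12), $\mathrm E|\mathbf w'|_P^2\le\rho^2(1+2\beta\mu)|\mathbf w|_P^2$. The first claim follows from $\rho^2+2\rho\gamma c\le1$ and from the ratio of the two bounds in (6), which is unaffected by rescaling.

For the second, insert $\mathrm E[x_i^2z^2]\le K^2\lambda_i|\mathbf w|_\Sigma^2$ in (12) and iterate. The right side of (11) is finite, by the first estimate in the proof of theorem 1 taken in $L^2$. □

**The error term is optimal.** Our last example balances one strong component against many weak ones.

**Proposition 3.** Let $\mathbf x$ be Gaussian with $\Sigma=\operatorname{diag}(2,1,\dots,1)$, and let $\beta=2/(n-1)$. As $n\to\infty$,

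$$\lambda^*=2+\sqrt{2\beta}+O(\beta),\qquad \Lambda=2+(d+o(1))\sqrt\beta,$$

for a constant $d<\sqrt2$.

*Proof:* Equation (10) reads $2\beta/(\mu-2-4\beta)+1/(\mu-1-\beta)=1$, which gives $\lambda^*$.

Let $\mathbf v$ follow a stationary law of the chain $\mathbf v\mapsto A\mathbf v/|A\mathbf v|$. Such a law exists by compactness of the sphere, and $L=\mathrm E\log|A\mathbf v|$ by lemma 1. Put $m=v_1$ and $z=\mathbf x^T\mathbf v$. Then $|A\mathbf v|^2=1+Z$, where $Z=\beta z^2(2+\beta|\mathbf x|^2)$. Given $\mathbf v$, the variable $Z$ is $O(\beta)$ in every $L^r$ and has mean $4\beta(1+m^2)+O(\beta^2)$. Hence

$$\Lambda=2+2\,\mathrm Em^2+O(\beta).$$

The increment of $m$ is $\Delta=\beta x_1z-mZ/2+O(\beta^2)$ in every $L^r$. Thus $\mathrm E|\Delta|^3=O(\beta^3)$, and

$$\mathrm E[\Delta\mid\mathbf v]=-2\beta m^3+O(\beta^2),\qquad \mathrm E[\Delta^2\mid\mathbf v]=\beta^2\big(2+O(|m|+\beta)\big).$$

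Put $y=\beta^{-1/4}m$. Stationarity of $m^2$ gives $\mathrm Ey^4=O(1)$. For smooth $\psi$ of compact support, stationarity of $\psi(y)$ and Taylor's formula give $\mathrm E[\psi''(y)-2y^3\psi'(y)]\to0$.

Every weak limit $\nu$ of the law of $y$ therefore solves $\nu'+2y^3\nu=\text{const}$. Nonnegativity forces the constant to be zero, so $\nu\propto e^{-y^4/2}$. Integration by parts gives $\int y^4d\nu=1/2$. Finally, the bound on $\mathrm Ey^4$ yields $2\,\mathrm Ey^2\to d=2\int y^2d\nu$, and $d<\sqrt2$ by the strict Cauchy–Schwarz inequality. □

In this example choose $c/a=2+d'\sqrt\beta$ with $d<d'<\sqrt2$, so that $\gamma c\sim2\beta$. The weights are suppressed for large $n$, although $\lambda^*a/c-1$ exceeds a fixed positive multiple of $\sqrt{\gamma c}$. The order of the error in theorem 2 and corollary 1 is thus optimal, already for Gaussian inputs.

## 6 Discussion

At a constant rate the neuron compares $c/a$ with a quantity that depends on all input components. For log-concave inputs and small steps, the weights are suppressed, up to the margins proved above, when

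$$a\lambda_1<c\qquad\text{and}\qquad\frac\gamma2\sum_i\frac{(a\lambda_i)^2}{c-a\lambda_i}<1 .$$

The first condition is that of [13]. The second is lost in averaging. When only the second fails, many weak components sustain the weights through their fluctuations. For the inputs of proposition 2 with $\lambda_1\le c/(2a)$, inequality (11) shows that no principal component carries more than a share $K^2\gamma c/(4\rho)$ of the long-run variance of $\mathbf x^T\mathbf w$. Nonzero weights are then no evidence of a learned feature. A network that discards neurons with vanishing weights, as proposed in [13], should keep $\gamma a\operatorname{tr}\Sigma^2$ small compared with $c/a$.

Several questions remain. The boundary case $\Lambda=c/a$ is not decided here. The location of the threshold is estimated uniformly in the dimension, but the constants $\alpha$ and $B$ in the definition of survival are not. We have also not identified the learned feature above the threshold, or treated inputs that are correlated in time.
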